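# Exact Limits of Substructure Counting with SignNet and BasisNet

Claude

*Autonomous unpublished manuscript*

## Abstract

SignNet and BasisNet turn the eigenvectors of a graph into node features by encoding one eigenspace at a time. BasisNet on adjacency eigenspaces is known to count cycles of length up to five. We show that five is the limit when the prediction model uses message passing and global pooling. Neither network counts 6-cycles, even on connected unweighted graphs with distinct eigenvalues, whether it uses the adjacency matrix, the Laplacian or the normalized Laplacian.

More generally, we determine which linear combinations of homomorphism counts of connected patterns SignNet computes exactly, for any number of encoding stages and any number $r$ of jointly encoded eigenvectors. The answer is governed by cycle rank. For instance, counting $k$-cycles takes $r=k-\sqrt{2k}+O(1)$. Every such count that SignNet obtains from eigenvectors it also obtains from an arbitrary orthonormal basis. We also characterize the counts of BasisNet on adjacency eigenspaces, and show that the lowest $o(n)$ Laplacian eigenvectors give SignNet no counts beyond those of message passing.

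## 1 Introduction

Eigenvectors are a standard source of positional encodings for graph neural networks (GNNs), but they are defined only up to signs and changes of basis. Lim et al. (2023) remove this ambiguity with SignNet and BasisNet. Each eigenvector or eigenspace passes separately through an invariant encoder, and the results become node features for a prediction model. Using graph angles (Cvetković et al., 1997), they prove that BasisNet counts cycles of length 3, 4 and 5.

How far does this guarantee extend? The best bound we know of comes from comparing BasisNet with the Eigenspace Projection GNN (EPNN) of Zhang et al. (2024b), which counts cycles up to length seven and no further (Gai et al., 2025). This leaves lengths six and seven open. It also does not cover the SignNet used for molecules by Lim et al., whose encoder is itself a GNN. We will see that this SignNet computes counts that the adjacency EPNN cannot.

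In this work, we determine the counting power of these architectures, with message passing and global pooling as the prediction model. We also let the SignNet encoder read $r$ eigenvectors together. The principle behind our results is that *one eigenvector pays for exactly one independent cycle of the pattern*. Any orthonormal basis achieves this rate. Our lower bound shows that eigenvectors never exceed it, even with access to the eigenvalues and arbitrary update functions.

In particular, SignNet counts copies of a connected graph $H$ if and only if $H$ is a 4-cycle, a 5-cycle, a path on five vertices, or a star with at most one additional edge. The same list holds for BasisNet on adjacency eigenspaces, whatever the tensor order of its encoder.

## 2 Networks and Counting Problems

Graphs are finite, simple and unweighted. Input graphs $G$ have $n$ nodes, no isolated nodes and no attributes. The matrix $M$ is one of
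$$A,\qquad L=D-A,\qquad \hat L=I-D^{-1/2}AD^{-1/2}.$$
It has eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. The spectrum is *simple* if the eigenvalues are distinct.

**Message passing.** A *message passing map* is a finite composition of layers
$$h'(a)=\psi\big(h(a),\ \{\!\{h(b):b\sim a\}\!\},\ \{\!\{h(b):b\in V(G)\}\!\}\big).$$
The function $\psi$ is arbitrary, and feature dimensions may depend on $n$. This covers GIN, DeepSets, and Transformers that attend over neighbors or over all nodes without relative encodings.

**SignNet.** A *stage of order* $r\ge1$ maps node features $X$ to node features $X'$ by
$$Y_I=\sum_{s\in\{\pm1\}^r}\phi\big(X,\,s_1v_{i_1},\dots,s_rv_{i_r},\,\lambda_{i_1},\dots,\lambda_{i_r}\big),\qquad X'(a)=\rho\big([Y_I(a)]_{I\in[n]^r}\big).\tag{1}$$
Here $I=(i_1,\dots,i_r)$, the encoder $\phi$ is a message passing map, and $\rho$ is arbitrary. A stage of order $0$ is a message passing map.

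A *SignNet of type* $\mathbf r=(r_1,\dots,r_T)$, with $T\ge1$, starts from constant features and applies stages of orders $r_1,\dots,r_T$. It outputs a function of the multiset of final features. The pipeline of Lim et al., a SignNet followed by a GNN, has type $(1,0)$.

**BasisNet.** Let $\Pi_i$ project onto the eigenspace of the $i$th distinct eigenvalue $\mu_i$. A *BasisNet stage* computes
$$X'(a)=\rho\big([\phi(\Pi_i,\mu_i,X)(a)]_i\big).\tag{2}$$
Now $\phi$ is any permutation equivariant function of its arguments, such as an invariant graph network of any tensor order. A *BasisNet* is a finite sequence of such stages and message passing maps, with the same start and readout as above.

On graphs with simple spectrum, (2) is a special case of (1) with $r=1$. Indeed, $\phi(v_iv_i^\top,\lambda_i,X)$ is even in $v_i$. By equivariance, its value at $a$ depends only on $\lambda_i$, the row $(v_i(a),X(a))$ and the multiset of all rows.

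**Counting.** A *pattern* is a connected graph. A *motif parameter* is a finite sum $p=\sum_Fc_F\hom(F,\cdot)$ over non-isomorphic patterns. Its *support* is $\{F:c_F\ne0\}$. A network *counts* $p$ if it outputs $p(G)$ for every $G$ and every choice of eigenbasis.

A *quotient* of $H$ is obtained by partitioning $V(H)$ into independent sets, merging each set, and dropping repeated edges. For a pattern $H$, the number $\operatorname{sub}(H,\cdot)$ of copies of $H$, not necessarily induced, is a motif parameter. Its support is exactly the set of quotients of $H$ (Curticapean et al., 2017).

### 2.1 Warmup: One Eigenvector per Cycle

The *rank* of a pattern is its number of independent cycles, $|E|-|V|+1$. Message passing counts homomorphisms from patterns of rank zero. To close a cycle, one can use the identity
$$\sum_{i=1}^n v_i(a)v_i(b)=\mathbf 1[a=b].\tag{3}$$
Placing the weight $v_i$ on two vertices of a tree and summing over $i$ glues them together. Thus $r$ vectors close $r$ cycles. This uses only orthonormality.

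Why can eigenvectors do no better? Over a pattern of rank $c$ we build two graphs that differ by a parity twist, and on which $\mathbb F_2^c$ acts by automorphisms. If the spectrum is simple, each automorphism multiplies each eigenvector by a sign. So when $r<c$, any $r$ eigenvectors are fixed by a common nontrivial automorphism. That remaining symmetry hides the twist from the encoder.

### 2.2 Peeling a Pattern

Fix a vertex $u$ of a pattern $H$. Call two edges equivalent if they are joined by a sequence of edges in which consecutive edges share an endpoint other than $u$. The subgraphs formed by the equivalence classes are the *branches at $u$*. If $u$ is not a cut vertex, the only branch is $H$.

To obtain $\operatorname{peel}_r(H)$, delete every edge that lies in a branch of rank at most $r$, at any vertex. Then delete isolated vertices. If no edge remains, the result is a single vertex. A pattern $F$ is *$\mathbf r$-peelable* if $\operatorname{peel}_{r_T}(\cdots\operatorname{peel}_{r_1}(F))$ is a single vertex.

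Two cases are especially useful.

* The $(1,0)$-peelable patterns arise from a tree by gluing on unicyclic graphs, each by one vertex.
* A pattern is peelable by some sequence of orders at most $r$ if and only if all its blocks have rank at most $r$. Indeed, a block lies within a single branch at every vertex, and an end block is itself a branch.

## 3 Exact Counting Power

### 3.1 SignNet Counts Exactly the Peelable Patterns

Our main result is proved in Appendix A.

**Theorem 1.** *Fix $M\in\{A,L,\hat L\}$, a type $\mathbf r$ and a motif parameter $p$.*

*(a) If every pattern in the support of $p$ is $\mathbf r$-peelable, then a SignNet of type $\mathbf r$ counts $p$. It ignores the eigenvalues, and it remains correct when $v_1,\dots,v_n$ is any orthonormal basis of $\mathbb R^n$.*

*(b) Otherwise there are connected graphs $G,G'$ with simple $M$-spectrum such that $p(G)\ne p(G')$, while every SignNet of type $\mathbf r$ has the same output on both.*

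Since the spectra in (b) are simple, the failure does not come from SignNet's lack of basis invariance.

**Eigenvectors are a weakest basis for counting.** By Theorem 1, every motif parameter that a type counts with eigenvectors is counted with every orthonormal basis. The standard basis does strictly better. Squaring $\pm e_i$ marks node $i$, so one stage of order one counts $\hom(F,\cdot)$ whenever some vertex of $F$ meets all its cycles. This is the known power of node marking (Zhang et al., 2024a). It includes every $K_{2,t}$, for which eigenvectors need order $t-1$.

**Relation to EPNN.** A triangle with a pendant edge at each vertex is unicyclic, so SignNet counts its homomorphisms. It is not a parallel tree in the sense of Gai et al. (2025), so the adjacency EPNN does not. Conversely, that EPNN counts 6-cycles, and Corollary 1 below shows that SignNet does not. The two models are incomparable.

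### 3.2 BasisNet Counts No More than Closed Walks Do

BasisNet can compute the closed-walk numbers $\operatorname{diag}(A^k)=\sum_i\mu_i^k\operatorname{diag}(\Pi_i)$. In Appendix B we show that no encoder extracts further counts from the individual projectors.

**Theorem 2.** *Let $M=A$. A BasisNet counts a motif parameter $p$ if and only if, in every pattern of its support, each cycle contains at most one vertex of degree greater than two. If so, message passing on finitely many closed-walk numbers already counts $p$. If not, all BasisNets agree on two connected graphs with simple spectrum and different values of $p$.*

### 3.3 The Complete List of Countable Subgraphs

Applying the theorems to quotients gives two corollaries, proved in Appendix C. Write $P_k$ and $C_k$ for the path and cycle on $k$ vertices.

**Corollary 1.** *Suppose that the pattern $H$ is $C_4$, $C_5$ or $P_5$, or has a vertex meeting all but at most one of its edges. Then $\operatorname{sub}(H,\cdot)$ is counted by a SignNet of type $(1,0)$ for each $M$, and by a BasisNet for $M=A$.*

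*For every other pattern $H$ and each $M$, it is counted by no SignNet with stages of order at most one, and by no BasisNet. This holds even on connected graphs with simple spectrum.*

The cycle lengths in the guarantee of Lim et al. are therefore optimal. We can also say what longer cycles cost. Let $r(H)$ be the least $r$ such that some SignNet with stages of order at most $r$ counts $\operatorname{sub}(H,\cdot)$.

**Corollary 2.** *For each $M$ and each pattern $H$, the number $r(H)$ is the largest rank of a block of a quotient of $H$. In particular,*
$$r(C_6)=2,\qquad r(C_7)=3,\qquad r(C_k)=k-\sqrt{2k}+O(1),\qquad r(K_h)=\binom{h-1}{2}.$$

### 3.4 Truncation Removes the Entire Gain

In practice, often only the lowest Laplacian eigenvectors are kept. Call a SignNet *$k$-truncated* if the indices in (1) are restricted to $\{1,\dots,k(n)\}$.

**Theorem 3.** *Let $M\in\{L,\hat L\}$ and $k(n)=o(n)$. Let $p$ be a motif parameter whose support contains a pattern with a cycle. Then there are two connected graphs with simple spectrum and different values of $p$ on which all $k$-truncated SignNets, of all types, agree.*

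Only trees remain, and these need no eigenvectors. This is consistent with the experiments of Lim et al., in which using all eigenvectors outperforms using a fixed number. The proof is in Appendix A.4.

## 4 Related Work

**Expressivity of spectral networks.** Ma et al. (2024) show that SignNet and BasisNet with first-order encoders are not universal. Hordan et al. (2025) show that EPNN is incomplete on simple spectra. The closest result to ours is the homomorphism characterization of EPNN by Gai et al. (2025), in the framework of Zhang et al. (2024a). Flora et al. (2026) show that a truncated EPNN can miss pairs that message passing separates. In Theorem 3, the model retains full message passing, both inside and after the encoder.

**Counting from node features.** Trees decorated with precomputed patterns appear in Barceló et al. (2021), and the positive half of Theorem 2 is an instance of their idea. Kanatsoulis et al. (2025) feed standard basis vectors or random vectors to a GNN encoder and obtain cycle counts. Our main contribution is the matching lower bounds for eigenvectors.

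**Hard instances.** We use the graphs of Cai, Fürer and Immerman (1992), in the form studied by Roberson (2022), whose counting argument we follow in Lemma 4. Hordan et al. (2026) convert such graphs into multigraphs with simple spectrum. Maehara (2026) obtains simple adjacency spectrum over subdivided cubic bases by attaching trees along the fibers. Simple-spectrum versions of these graphs are thus already known. We need one over an arbitrary pattern and for both Laplacians as well, and we prove it in Appendix D.

## 5 Conclusion and Discussion

For exact counting, an eigenvector lets SignNet close one cycle, as a vector from any orthonormal basis does. Wider networks, deeper prediction models and higher-order BasisNet encoders all leave 6-cycles out of reach. Encoding two eigenvectors together suffices.

Our results concern worst-case exact counts of connected patterns. The counterexamples can be very large, and we make no claim about approximate counts or molecular data. The lower bounds do not apply to prediction models that keep features on all pairs of nodes.

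## Appendix A: Proofs for SignNet

For a pattern $F$, write $F_0=F$ and $F_j=\operatorname{peel}_{r_j}(F_{j-1})$.

### A.1 Counting with Any Orthonormal Basis

**Lemma 1.** *For a pattern $H$, the graph $H'=\operatorname{peel}_r(H)$ is connected. Moreover, $H$ arises by gluing patterns of rank at most $r$ onto $H'$, each by one vertex.*

*Proof.* Call a branch *light* if its rank is at most $r$. If all branches at some vertex are light, take that vertex as $H'$. Assume there is no such vertex.

Let $B,B'$ be light branches at distinct vertices $u,u'$. Let $C$ be the branch at $u$ containing $u'$, and $C'$ the branch at $u'$ containing $u$. Every branch at $u$ other than $C$ avoids $u'$, and so lies in $C'$. The symmetric statement also holds.

We cannot have both $B=C$ and $B'=C'$, since all branches at $u$ would then be light. If exactly one equality holds, $B$ and $B'$ are nested. If neither holds, they are vertex-disjoint.

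Hence the maximal light branches are disjoint apart from common roots. Each meets the rest of $H$ only in its root. Contracting each to its root leaves a connected graph, which is $H'$. ∎

*Proof of Theorem 1(a).* Let $H$ be a pattern of rank $c\le r$ with root $u_0$. Suppose that weights $x_u:V(G)\to\mathbb R$, for $u\in V(H)$, are available as features. We claim that a stage of order $r$ computes
$$h(a)=\sum_{\substack{\gamma\in\operatorname{Hom}(H,G)\\ \gamma(u_0)=a}}\ \prod_{u\in V(H)}x_u(\gamma(u)).\tag{4}$$
For a tree, message passing computes (4) from the leaves upward, using neighbor sums and products.

In general, choose a spanning tree, with remaining edges $u_1w_1,\dots,u_cw_c$. For each $l\le c$, attach to $u_l$ a new leaf of weight $s_lv_{i_l}$, and multiply the weight of $w_l$ by $s_lv_{i_l}$. For $c<l\le r$, multiply the root weight by $v_{i_l}^2$. Let $\phi$ compute $2^{-r}$ times (4) for this weighted tree, and let $\rho$ sum over $I$.

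Each sign occurs twice and cancels. By (3), the sum over $i_l$ forces the $l$th new leaf and $w_l$ to have the same image when $l\le c$. It contributes a factor $1$ when $l>c$. This proves the claim.

A stage can compute finitely many such functions in parallel. By Lemma 1 and induction, after stage $j$ we have weights whose product, summed over $\operatorname{Hom}(F_j,G)$, equals $\hom(F,G)$. The weight of each remaining vertex is its old weight times the functions (4) of the pieces just removed there, taken with root weight $1$. When $F_T$ is a single vertex, a sum readout finishes the count. Treat all patterns of the support in parallel. ∎

### A.2 The Twisted Graphs

Let $F$ be a pattern with a cycle, and let $E(u)$ be the set of edges at $u$. For $t\in\mathbb F_2^{E(F)}$ we define a graph $G_t$, whose node set does not depend on $t$.

1. **Cells.** For each $u\in V(F)$, take a separate copy of the space
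$$\Omega_u=\Big\{a\in\mathbb F_2^{E(u)}:\sum_ea_e=0\Big\}.$$
For $e=uw$, join $a\in\Omega_u$ to $b\in\Omega_w$ exactly when $a_e+b_e=t_e$.
2. **Probes.** For each $u$ and each nonzero linear functional $\chi:\Omega_u\to\mathbb F_2$, add a *pair* $\{y_{\chi,0},y_{\chi,1}\}$ and an *anchor* $q_\chi$ adjacent to both. Join every $a\in\Omega_u$ to $y_{\chi,\chi(a)}$.
3. **Apex.** Add a node $o$ adjacent to all nodes of one fixed cell.
4. **Paths.** Call each cell, each pair, each anchor and the apex a *class*. Each class $O$ receives a finite set $B_O$ of positive integers, its *bundle*. At every node of $O$, attach one pendant path with $\ell$ new nodes for each $\ell\in B_O$.

The *region* of $u$ consists of $\Omega_u$, its probes, the apex if attached there, and all their paths. Each region is connected. Every edge of $F$ has an endpoint of degree at least two, so it produces an edge of $G_t$. Hence $G_t$ is connected.

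Write $G_0$ for $t=0$, and $G_e$ when $t$ is the indicator of the edge $e$. We fix the bundles using the next lemma, proved in Appendix D.

**Lemma 2.** *For each $M$, the bundles can be chosen so that $G_0$ and all $G_e$ have simple spectrum. With the other bundles fixed, the bundle of $o$ can be chosen to have arbitrarily many elements.*

For $c\in\Omega_u$, *translation by $c$* permutes the region of $u$. It sends $a\mapsto a+c$ and $y_{\chi,i}\mapsto y_{\chi,i+\chi(c)}$, fixes the anchors and the apex, and carries the paths along. Translating each region by $c^u\in\Omega_u$ is an isomorphism
$$G_t\to G_{t'},\qquad t'_e=t_e+c^u_e+c^w_e\quad(e=uw).\tag{5}$$

The *cycle space* of $F$ consists of the edge sets in which all degrees are even. Its dimension over $\mathbb F_2$ is the rank of $F$. For $z$ in this space, take $c^u=z|_{E(u)}$. This gives an automorphism $\tau_z$ of every $G_t$, and $\tau_{z+z'}=\tau_z\tau_{z'}$.

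**Lemma 3.**

*(i) For any edges $e,f$, a product of translations maps $G_f$ to $G_e$. If $e,f$ lie in the same branch at $u$, it can be chosen to fix the region of $u$ pointwise.*

*(ii) Let $z$ be in the cycle space and $f\in z$. On $\tau_z$-invariant input features, every message passing map has the same output on $G_0$ and $G_f$, and this output is $\tau_z$-invariant. Also, $M(G_0)v=M(G_f)v$ for every $\tau_z$-invariant vector $v$.*

*Proof.* (i) If distinct edges $f,f'$ share an endpoint $w$, translate the region of $w$ by the indicator of $\{f,f'\}$. By (5), this maps $G_f$ to $G_{f'}$. Compose such moves. Within a branch at $u$, we never need $w=u$.

(ii) Let $f=uw$. Only the edges between $\Omega_u$ and $\Omega_w$ differ in the two graphs. The neighbors of $a\in\Omega_u$ in $\Omega_w$ are $\{b:b_f=a_f\}$ in $G_0$ and $\{b:b_f\ne a_f\}$ in $G_f$. The map $\tau_z$ exchanges these sets. The same holds with $u$ and $w$ interchanged.

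So, for invariant features, each node sees the same multiset of neighboring features in both graphs. Each layer preserves invariance because $\tau_z$ is an automorphism. Finally, $v\mapsto Mv$ is itself a message passing map. ∎

**Lemma 4.** *We have $\hom(F,G_0)>\hom(F,G_e)$. If $H\not\cong F$ is a pattern with $|V(H)|\le|V(F)|$, then $\hom(H,G_0)=\hom(H,G_e)$.*

*Proof.* Extend the classes to a partition of all nodes, by grouping path nodes according to their class, path length and position. Each part is a copy of an $\mathbb F_2$-vector space and contains no edge.

Let $Q$ be the graph on the parts in which two parts are adjacent if the construction joins them. The cells induce a copy of $F$ in $Q$. Between adjacent parts, the edges are the solutions of a linear system, possibly with no equations. All equations are homogeneous except possibly $a_e+b_e=t_e$.

Thus $\hom(H,G_t)=\sum_{\gamma\in\operatorname{Hom}(H,Q)}N_\gamma(t)$, where $N_\gamma(t)$ counts the lifts of $\gamma$. These are the solutions of a linear system whose homogeneous version is the system for $t=0$. Hence $N_\gamma(t)\le N_\gamma(0)$.

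For the inclusion $F\to Q$, adding all equations gives $0=\sum_ft_f$. This map therefore lifts to $G_0$ but not to $G_e$, which proves the first claim.

For the second claim, every $\gamma:H\to Q$ misses some edge $f$ of $F$. Otherwise $\gamma$ would be a bijection onto $V(F)$ covering all edges, and hence an isomorphism. The system for $\gamma$ does not involve $t_f$. By Lemma 3(i), $N_\gamma(e)=N_\gamma(f)=N_\gamma(0)$. ∎

### A.3 Proof of Theorem 1(b)

Among the patterns in the support that are not $\mathbf r$-peelable, choose $F$ with the most vertices. It has a cycle, since trees disappear in the first peeling. Build the twisted graphs over $F$. We use two consequences of their simple spectra.

*Equivariance.* An isomorphism carries each $v_i$ to the corresponding eigenvector up to sign. It therefore preserves every $Y_I$ and the output of every stage. In particular, these outputs are $\tau_z$-invariant. The eigenvectors of $G_0$ satisfy
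$$v_i\circ\tau_z=(-1)^{\varepsilon_i(z)}v_i\tag{6}$$
for linear functionals $\varepsilon_i$ on the cycle space.

*Equal spectra.* Suppose that some $r_j\ge1$, as otherwise no spectral data is used. Then $F$ has rank at least two. For each $i$, choose $z\ne0$ with $\varepsilon_i(z)=0$, and an edge $f\in z$. By Lemma 3, $\lambda_i$ is an eigenvalue of $G_f\cong G_e$. The $n$ numbers $\lambda_i$ are distinct, so $G_0$ and all $G_e$ have the same spectrum.

Now fix a SignNet of type $\mathbf r$, and let $X^j$ be its features after stage $j$. We prove by induction that, node by node,
$$X^j(G_e)=X^j(G_0)\qquad\text{for all }e\in E(F_j).\tag{7}$$
This is clear for $j=0$. For $j\ge1$, fix an edge $e\in E(F_j)$, a vertex $u\in V(F)$ and a tuple $I\in[n]^{r_j}$. If $r_j=0$, take $I$ empty and let $Y_I$ be the output of the stage.

*Step 1: find a symmetry that fixes the eigenvectors in $I$.* The branch of $F$ at $u$ containing $e$ contains a connected subgraph $J\subseteq F_{j-1}$ of rank greater than $r_j$. If $u\in V(F_{j-1})$, take the branch of $F_{j-1}$ at $u$ containing $e$. Otherwise take $F_{j-1}$ itself, which is connected by Lemma 1 and avoids $u$. In both cases the rank exceeds $r_j$, because $e$ survives the peeling.

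The tuple $I$ specifies at most $r_j$ functionals $\varepsilon_i$. Some nonzero $z$ in the cycle space of $J$ lies in all their kernels. Choose an edge $f\in z$.

*Step 2: hide the twist at $f$.* By induction, $X^{j-1}(G_f)=X^{j-1}(G_0)$, and these features are $\tau_z$-invariant. By (6), so are the eigenvectors indexed by $I$. By Lemma 3(ii), they are also eigenvectors of $G_f$ with the same eigenvalues, and hence with the same indices. Applying Lemma 3(ii) to each term of (1) gives $Y_I(G_f)=Y_I(G_0)$.

*Step 3: move the twist to $e$.* The edges $e,f$ lie in the same branch at $u$. By Lemma 3(i), some isomorphism $G_f\to G_e$ fixes the region of $u$ pointwise. On that region, equivariance gives
$$Y_I(G_e)=Y_I(G_f)=Y_I(G_0).$$
Since $u$ and $I$ were arbitrary, (7) follows.

Choose $e\in E(F_T)$. By (7), every SignNet of type $\mathbf r$ agrees on $G_0$ and $G_e$. By part (a), the two graphs then have equal counts from all peelable patterns. By Lemma 4 and the choice of $F$, they also have equal counts from the other patterns in the support, except for $F$, whose counts differ. Hence $p(G_0)\ne p(G_e)$. ∎

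### A.4 Proof of Theorem 3

Among the patterns with a cycle in the support, choose $F$ with the most vertices. Let $z$ be a cycle of $F$, and let $f\in z$. Fix all bundles except that of $o$, as in Lemma 2.

In $G_0$ and in $G_f$, consider the principal submatrix of $M$ obtained by deleting $o$ and its paths. It does not depend on the bundle of $o$. It is positive definite, because $M$ is positive semidefinite and its kernel is spanned by a nowhere-zero vector. Let $\mu>0$ be a lower bound on the eigenvalues of both submatrices.

In either graph, each eigenvector satisfies $v\circ\tau_z=\pm v$. If the sign is negative, then $v$ vanishes on $o$ and its paths, which $\tau_z$ fixes pointwise. Its eigenvalue is then at least $\mu$. So all eigenvectors below $\mu$ are $\tau_z$-invariant. By Lemma 3(ii), the two graphs have the same eigenpairs below $\mu$.

The principal submatrix on a pendant path with $\ell$ nodes has as eigenvalues the roots of $g_\ell$ listed in Appendix D.1. At least $\delta\ell-1$ of them lie below $\mu$, where $\delta>0$ depends only on $\mu$.

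The paths at $o$ have distinct lengths, with total $n-O(1)$, so there are $O(\sqrt n)$ of them. By interlacing, at least $\delta n-O(\sqrt n)$ eigenvalues of $M$ lie below $\mu$. For a large enough bundle, this exceeds $k(n)$.

Every eigenvector that a truncated network reads is now $\tau_z$-invariant and common to both graphs. Lemma 3(ii), applied stage by stage, shows that the outputs agree. In particular, all tree counts agree. Lemma 4 then gives $p(G_0)\ne p(G_f)$. ∎

## Appendix B: Proof of Theorem 2

Suppose that each cycle of $F$ has at most one vertex of degree greater than two. A block of rank at least two would contain a cycle with two such vertices. So $F$ is a tree with cycles glued on, each by one vertex. Each glued $C_k$ can be replaced by the vertex weight $\operatorname{diag}(A^k)$, and message passing counts the resulting weighted tree.

Conversely, among the patterns in the support that violate the condition, choose $F$ with the most vertices. Let $z$ be a violating cycle. Its vertices of degree greater than two divide it into at least two paths, which we call *threads*. Build the twisted graphs over $F$.

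**Claim.** *Each eigenvector of $A(G_0)$ is an eigenvector of $A(G_f)$, with the same eigenvalue, for some $f\in z$.*

For an edge $f$ at $u$, let $\xi_{u,f}$ equal $(-1)^{a_f}$ on $\Omega_u$ and zero elsewhere. For $f=uw$, the block of $A(G_0)$ between the two cells is $\frac12(\mathbf 1\mathbf 1^\top+\xi_{u,f}\xi_{w,f}^\top)$. Twisting changes the sign of the second term, so
$$A(G_0)-A(G_f)=\xi_{u,f}\xi_{w,f}^\top+\xi_{w,f}\xi_{u,f}^\top.\tag{8}$$

Let $U_{u,f}$ be the space of vectors supported on the region of $u$ that each translation $c\in\Omega_u$ multiplies by $(-1)^{c_f}$. It contains $\xi_{u,f}$, and its members restrict to multiples of $\xi_{u,f}$ on $\Omega_u$. The functional $c\mapsto c_f$ is nonzero if $\deg u\ge2$. Distinct edges at $u$ give the same functional only if $\deg u=2$.

For a thread $Z$, let $U_Z$ be the sum of the spaces $U_{u,f}$ over $f\in Z$ and $u\in f$. This space is invariant under $A(G_0)$, for two reasons.

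* The adjacency inside a region commutes with translations.
* Across an edge $f'=uw'$, a vector of $U_{u,f}$ is sent to a multiple of $\xi_{w',f'}$. The multiple is zero unless $f'=f$ or $\deg u=2$, and in both cases $f'\in Z$.

The spaces of different threads are orthogonal, since at a shared endpoint they use different functionals. The spectrum is simple, so each eigenvector lies in $U_Z$ or is orthogonal to it. It is therefore orthogonal to $U_Z$ for at least one thread $Z$. For $f\in Z$, equation (8) proves the claim.

The claim implies that $G_0$ and all $G_e$ have the same spectrum. We show that the features of any BasisNet agree on $G_0$ and $G_e$, for all $e\in z$, after every stage. The features are $\tau_z$-invariant by equivariance, so Lemma 3(ii) handles message passing maps.

For a stage (2), fix an index $i$ and take $f$ from the claim. The arguments $(\Pi_i,\mu_i,X)$ are identical on $G_0$ and $G_f$, so the encoder outputs are identical. At every vertex $u$, all edges of $z$ lie in one branch. Lemma 3(i) and equivariance transfer the equality from $G_f$ to $G_e$ on the region of $u$. This holds for all $u$ and $i$, which completes the induction.

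All BasisNets thus agree on the pair, and so do the counts of all patterns that satisfy the condition. Lemma 4 gives $p(G_0)\ne p(G_e)$. ∎

## Appendix C: Proofs for Subgraph Counts

*Proof of Corollary 1.* Every quotient of a listed graph has at most one cycle, and that cycle has at most one vertex of degree greater than two. Theorems 1(a) and 2 give the positive statements.

Call a pattern a *cactus* if all its blocks have rank at most one. Equivalently, no two vertices are joined by three internally disjoint paths. By Theorem 1(b) and the remark after (2), it remains to show that $H$ is listed whenever all its quotients are cacti. Such an $H$ is itself a cactus. Its cycles are induced, and a vertex outside a cycle has at most one neighbor on it.

Each of the following graphs has the quotient $K_4$ minus an edge, so none is an induced subgraph of $H$.

* $P_6$ or $C_6$, on vertices $1,\dots,6$ in order: merge $\{1,4\}$ and $\{3,6\}$.
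* $P_5$ with a new leaf $y$ at vertex $2$: merge $\{1,4\}$ and $\{y,5\}$.
* $P_5$ with a new leaf $y$ at vertex $3$: merge $\{1,5,y\}$.
* An edge with two leaves at each end: merge the leaves in pairs, one from each end.

Suppose that $H$ is a tree. Then it is $P_5$, or a star, or has diameter three with only one leaf at one of its centers. All these are listed.

Suppose that $H$ has a cycle of length at least four. The length is then four or five. If an outside vertex $y$ were adjacent to a vertex $a$ of the cycle, merging $y$ with a vertex at distance two from $a$ on the cycle would create a chord. Hence $H$ is $C_4$ or $C_5$.

Finally, suppose that $H$ has a triangle $abc$. Outside neighbors of two different triangle vertices would be distinct and nonadjacent, and merging them would give a non-cactus. So we may assume that only $a$ has outside neighbors. If an edge other than $bc$ missed $a$, there would be a path $ayy'$ with $y,y'$ outside the triangle. Merging $y'$ with $b$ would again give a non-cactus. Thus $a$ meets all edges except $bc$. ∎

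*Proof of Corollary 2.* The formula follows from Theorem 1 and Section 2.2. A clique is its own only quotient.

The quotients of $C_k$ are the graphs with a closed walk of length $k$ that covers all edges. The only graph of rank at least three with at most six edges is $K_4$, which has no Euler tour. Together with the quotient of $C_6$ above, this gives $r(C_6)=2$. Seven edges allow rank at most three, attained by the Eulerian graph $K_{1,1,3}$. So $r(C_7)=3$.

A block with $m\le k$ edges has more than $\sqrt{2m}$ vertices. Its rank is therefore at most $k-\sqrt{2k}+1$.

For the reverse bound, let $k$ be large, and let $h$ be the least odd integer with $\binom h2\ge k$. Then $h=\sqrt{2k}+O(1)$ and $\binom h2-k<2h$. Choose $j$ so that $m=\binom h2-8j$ lies in $[k-9,k-2]$. Delete the edges of a $K_{4,2j}$ from $K_h$. This touches at most $h/2+O(1)$ vertices.

The remaining graph is 2-connected, has even degrees and contains a triangle. Extend an Euler tour to length $k$ by retracing edges and traversing a triangle at most once. The graph is thus a quotient of $C_k$, of rank $m-h+1=k-\sqrt{2k}-O(1)$. ∎

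## Appendix D: Lemmas on Simple Spectra

To treat all three matrices together, put
$$W_G(x)=A-\alpha I-\beta D,$$
where $(\alpha,\beta)$ is $(x,0)$, $(-x,1)$ or $(0,1-x)$ for $M=A$, $L$ or $\hat L$, respectively. The multiplicity of $x$ as an eigenvalue of $M$ is the nullity of $W_G(x)$.

Let $\mathcal E$ be $\emptyset$, $\{0\}$ or $\{0,2\}$ in the three cases. In a connected graph, members of $\mathcal E$ have multiplicity at most one.

### D.1 Pendant Paths

Define polynomials in $x$ by
$$g_0=1,\qquad g_1=\alpha+\beta,\qquad g_{i+1}=(\alpha+2\beta)g_i-g_{i-1}.$$
Consecutive ones have no common root.

Number a pendant path $0,\dots,\ell-1$ from its leaf, and give its attachment node the number $\ell$. The kernel equations on the path say that the values at $0,\dots,\ell$ are proportional to $g_0(x),\dots,g_\ell(x)$. There are two cases.

* If $g_\ell(x)\ne0$, the value at the attachment node determines the path. Eliminating the path adds
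$$\sigma_\ell(x)=g_{\ell-1}(x)/g_\ell(x)-\beta$$
to that node's diagonal entry, relative to the graph without the path.
* If $g_\ell(x)=0$, we call $\ell$ *resonant* at $x$. The attachment node then has value zero, and the value at its neighbor on the path determines the path.

Writing $\alpha+2\beta=2\cos\theta$ and solving the recurrence gives the following table, where $1\le k\le\ell$.

| $M$ | $g_\ell$ | roots of $g_\ell$, as $\theta/\pi$ | $g_{\ell-1}-\beta g_\ell$ |
|---|---|---|---|
| $A$ | $\sin((\ell+1)\theta)/\sin\theta$ | $k/(\ell+1)$ | $\sin(\ell\theta)/\sin\theta$ |
| $L$ | $\cos((\ell+\frac12)\theta)/\cos(\theta/2)$ | $(2k-1)/(2\ell+1)$ | $2\sin(\ell\theta)\tan(\theta/2)$ |
| $\hat L$ | $\cos(\ell\theta)$ | $(2k-1)/(2\ell)$ | $\sin(\ell\theta)\sin\theta$ |

The polynomials in the last column have degrees $\ell-1$, $\ell$ and $\ell+1$. Their roots are exactly the members of $\mathcal E$ and the points $\theta/\pi=k/\ell$ with $0<k<\ell$.

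Let $m_1=6$ and $m_{i+1}=(2m_i)!$. Define the set of allowed lengths by
$$\Lambda=\begin{cases}\{1\}\cup\{m_i-2:i\ge1\}&M=A,\\ \{m_i-1:i\ge1\}&M=L,\\ \{2^i:i\ge0\}&M=\hat L.\end{cases}$$
For finite $B\subset\Lambda$, write $\sigma_B=\sum_{\ell\in B}\sigma_\ell$.

**Lemma 5.**

*(i) At each $x$, at most one length in $\Lambda$ is resonant.*

*(ii) Let $S\subset\mathbb R\setminus\mathcal E$ and $\Phi\subset\mathbb R$ be finite. There are arbitrarily large finite sets $B\subset\Lambda$ such that, at each $x\in S$, either some length in $B$ is resonant or $\sigma_B(x)\notin\Phi$.*

*Proof.* (i) For $A$, the numbers $\ell+1$ are pairwise coprime. For $L$, the numbers $2\ell+1$ are pairwise coprime. For $\hat L$, the fractions in the table have reduced denominator exactly $2\ell$.

(ii) We first check that, at each $x\notin\mathcal E$, either some allowed length is resonant or only finitely many $\sigma_\ell(x)$ with $\ell\in\Lambda$ vanish.

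* For $A$, distinct lengths have greatest common divisor at most two. A common zero must have $\theta=\pi/2$, where length $1$ is resonant.
* For $L$, the lengths are pairwise coprime, so there is no common zero.
* For $\hat L$, a zero has $\theta/\pi$ equal to a dyadic fraction in $(0,1)$, where some allowed length is resonant.

Put into $B$ all allowed lengths that are resonant at a point of $S$, and let $S'$ be the remaining points. By the pigeonhole principle, there is an infinite sequence of further lengths along which $\sigma_\ell(x)$ is nonzero and of constant sign for each $x\in S'$. As we add these lengths to $B$, each $\sigma_B(x)$ moves strictly monotonically. It therefore lies in $\Phi$ only finitely often. ∎

### D.2 Choosing the Bundles

Fix a transcendental real number $x_0$. Let $O_1,\dots,O_m$ be an ordered partition of the nodes of a graph $G$. For $s\in\mathbb R^m$, add $s_i$ to the diagonal of $W_G(x_0)$ on $O_i$. Let $W_j(s)$ be the principal submatrix of the result on $O_1\cup\dots\cup O_j$, with $W_0$ empty. Let $K_j(s)$ be the Schur complement of $W_{j-1}(s)$ in $W_j(s)$.

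We say that the partition *splits* $G$ if, for each $j$, some $s$ makes $W_{j-1}(s)$ invertible and gives $K_j(s)$ distinct eigenvalues.

**Lemma 6.** *Suppose that one ordered partition splits two connected graphs on the same node set. Then there are finite sets $B_1,\dots,B_m\subset\Lambda$ such that attaching paths with the lengths in $B_j$ at every node of $O_j$ gives both graphs simple spectrum. With the earlier sets fixed, $B_m$ can be arbitrarily large.*

*Proof.* For each graph and each $j$, consider $\det W_{j-1}(s)$ and the numerator of the discriminant of the characteristic polynomial of $K_j(s)$. Both are nonzero polynomials in $s_1,\dots,s_{j-1}$. Let $\Delta(s)$ be the product of all these polynomials.

Let $\widehat W_j(x)$ be the principal submatrix of the final graph's matrix $W(x)$ on $O_1,\dots,O_j$ and their paths. It depends only on $B_1,\dots,B_j$. We choose the bundles in order, maintaining two conditions.

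1. The polynomial $\Delta$ remains nonzero after substituting $s_i=\sigma_{B_i}(x_0)$ for $i\le j$.
2. In both graphs, $\widehat W_j(x)$ has nullity at most one for all real $x\notin\mathcal E$.

No length is resonant at $x_0$, so the substitution is defined. Assume both conditions for $j-1$. Condition 1 for $j$ excludes only finitely many values of $\sigma_{B_j}(x_0)$.

For condition 2, consider in each graph
$$R(x,\eta)=\begin{pmatrix}\widehat W_{j-1}(x)&C\\ C^\top&W_G(x)[O_j]+\eta I\end{pmatrix},$$
where $C$ records the edges between $O_j$ and the earlier nodes. Let $K(x)$ be the Schur complement of the upper left block at $\eta=0$.

At $x_0$, eliminating the earlier paths turns that block into $W_{j-1}(s)$, with $s_i=\sigma_{B_i}(x_0)$. By condition 1, it is invertible and $K(x_0)$ has distinct eigenvalues. Hence $\det\widehat W_{j-1}(x)$ and the discriminant of $K(x)$ are nonzero rational functions. Let $S$ be the finite set of real $x\notin\mathcal E$ at which one of them vanishes, for either graph.

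For $x\notin S\cup\mathcal E$, the nullity of $R(x,\eta)$ equals that of $K(x)+\eta I$. It is at most one for every $\eta$.

For $x\in S$, condition 2 gives an invertible submatrix of $\widehat W_{j-1}(x)$ that omits at most one row and one column. Adjoin the rows and columns of $O_j$. The resulting minor of $R(x,\eta)$ is a polynomial in $\eta$ with nonzero leading coefficient. So the nullity is at most one for all but finitely many $\eta$.

Collect all excluded values in $\Phi$, and choose $B_j$ by Lemma 5(ii) for $S\cup\{x_0\}$. Then condition 1 holds. To check condition 2, let $x\notin\mathcal E$.

* If no length in $B_j$ is resonant, then $\widehat W_j(x)$ has the same nullity as $R(x,\sigma_{B_j}(x))$. This is at most one.
* Otherwise exactly one length is resonant. A kernel vector vanishes on $O_j$ and on the nonresonant paths attached there. Its restriction to the earlier nodes lies in $\ker\widehat W_{j-1}(x)$. If this restriction is zero, the equation at each node of $O_j$ forces its resonant path to vanish too. Restriction is thus injective, and the nullity is again at most one.

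Condition 2 for $j=m$, together with connectivity, shows that the spectra are simple. Lemma 5(ii) allows $B_m$ to be arbitrarily large. ∎

*Proof of Lemma 2.* By Lemma 3(i), whose proof holds for any bundles, it suffices to treat $G_0$ and one $G_e$. Take these graphs before any paths are attached. Order the classes with the anchors first, then the pairs, then the cells, and the apex last. We check that this partition splits both graphs.

The matrices $W_{j-1}(s)$ are invertible for generic $s$, and singleton classes need no further check.

For a pair, the only earlier neighbor is its anchor, which is isolated among the earlier nodes. The Schur complement is a symmetric $2\times2$ matrix with a nonzero off-diagonal entry. Its eigenvalues are distinct.

Now consider a cell $\Omega_u$ with at least two nodes. Each of its probes is a separate component among the earlier nodes. The diagonal entries $d$ on the pair and $d'$ on the anchor can be chosen freely. With $\hat\chi=((-1)^{\chi(a)})_{a\in\Omega_u}$, the probe of $\chi$ contributes
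$$-\kappa_\chi\,\hat\chi\hat\chi^\top-\kappa'_\chi\,\mathbf 1\mathbf 1^\top,\qquad\kappa_\chi=\frac1{2d},\qquad\kappa'_\chi=\frac1{2(d-2/d')},$$
to the Schur complement. Any values $\kappa_\chi>0>\kappa'_\chi$ are attained by an invertible probe block.

The vectors $\hat\chi$, together with $\mathbf 1$, form an orthogonal basis of $\mathbb R^{\Omega_u}$. If the $\kappa_\chi$ are distinct, the sum of the contributions therefore has distinct eigenvalues. Multiply all $\kappa_\chi$ and $\kappa'_\chi$ by a large common factor, keeping the other parameters fixed. The rest of the Schur complement becomes a negligible perturbation, so the whole complement has distinct eigenvalues.

Lemma 6 now applies, with the apex as the last class. ∎
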